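# Steady Marginality without a Basis: A Short Proof of the Characterization of McQuillin's Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skibski proved that, on the class of all games with externalities over a finite set of agents, McQuillin's value is the only one that satisfies Efficiency, Symmetry, Linearity and the Null-player Axiom for steady marginal contributions. His proof, like the shorter one by Skibski, Michalak and Wooldridge, expands a game in a basis and determines the payoffs in each basis game. We give a proof that needs no expansion. The normalized contributions of an agent form a game of their own, in which this agent keeps its payoff and becomes necessary. Hence every counterexample to uniqueness yields another one with more necessary agents, which cannot go on forever. The same argument proves the known stronger theorem in which Marginality replaces Linearity and the Null-player Axiom.

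## 1 Introduction

The Shapley value [1] is the only rule for dividing the worth of the grand coalition that is efficient, symmetric and additive and pays nothing to agents who contribute nothing. In games with externalities the last requirement has several meanings, since the loss a coalition suffers when an agent leaves depends on where that agent goes.

If the agent is assumed to stay alone, one arrives at the value of Pham Do and Norde [2], also characterized by De Clippel and Serrano [3]. Skibski [4] studied the opposite convention, *steady marginality*, under which the agent joins one of the other existing coalitions. His main result [4, Theorems 5.1 and 5.4] is that Efficiency, Symmetry, Linearity and the resulting Null-player Axiom hold for exactly one value, that of McQuillin [5]. The proof rests on a specially designed basis of the space of games. Skibski, Michalak and Wooldridge [6] later treated general weighted contributions, using a recursion over the basis of indicator games. Theirs is the simplest earlier proof known to us.

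In this paper we prove Skibski's theorem without decomposing the game and without computing payoffs in any auxiliary game. We use a single operation, which replaces a game by the contributions of one of its agents. The plan of making more and more agents symmetric, each time preserving the contributions of the newcomer, is taken from Pintér's proof [7] of Young's theorem [8] for games without externalities. Our observation is that the plan becomes almost immediate, even with externalities, if the agents are made *necessary*. The proof relies on no earlier theorem.

Sections 2 and 3 fix the notation and the axioms. Section 4 introduces the operation, and Section 5 proves the theorem. Section 6 compares the argument with earlier ones, and Section 7 concludes.

## 2 Definitions and Notation

We work in the setting of [4]. Let $N=\{1,\dots,n\}$ be the set of agents, and write $S_{-i}=S\setminus\{i\}$ and $S_{+i}=S\cup\{i\}$. Partitions of $N$ consist of non-empty coalitions, except that the partition containing the grand coalition is written $\{N,\emptyset\}$. Thus $|P|\ge 2$ for every partition $P$.

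An *embedded coalition* is a pair $(S,P)$, where $P$ is a partition and $\emptyset\ne S\in P$. A *game* $v$ assigns a real number to each embedded coalition, and every expression $v(\emptyset,\cdot)$ is read as $0$. A *value* $\varphi$ assigns a vector $\varphi(v)\in\mathbb R^N$ to each game. For distinct $S,T\in P$ and $i\in S$, moving $i$ from $S$ to $T$ gives

$$\tau_i^{S,T}(P)=(P\setminus\{S,T\})\cup\{S_{-i},T_{+i}\}.$$

Let $P_S=\{S,N\setminus S\}$ and $\hat v(S)=v(S,P_S)$. *McQuillin's value* is the Shapley value of $\hat v$:

$$\varphi^{McQ}_i(v)=\frac1{n!}\sum_{\pi}\Big(\hat v(S^\pi_i)-\hat v(S^\pi_i\setminus\{i\})\Big).\tag{1}$$

Here $\pi$ runs over the orderings of $N$, and $S_i^\pi$ consists of $i$ and its predecessors in $\pi$.

## 3 Axiomatic Characterization

**Definition 3.1 ([4]).** The *steady marginal contribution* of an agent $i\in S$ to $(S,P)$ is

$$mc_{(i,S,P)}(v)=\sum_{T\in P\setminus\{S\}}\Big(v(S,P)-v\big(S_{-i},\tau_i^{S,T}(P)\big)\Big).\tag{2}$$

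We write $mc_i(v)$ for the vector of these numbers over all $(S,P)$ with $i\in S$. It is linear in $v$.

**Definition 3.2.** A value $\varphi$ satisfies the following axioms if the stated conditions hold for all games $v,w$ and all agents $i$.

- *Efficiency:* $\sum_{j\in N}\varphi_j(v)=v(N,\{N,\emptyset\})$.
- *Symmetry:* $\varphi_i(\sigma(v))=\varphi_{\sigma(i)}(v)$ for every permutation $\sigma$ of $N$, where $\sigma(v)(S,P)=v(\sigma(S),\sigma(P))$.
- *Linearity:* $\varphi(v+w)=\varphi(v)+\varphi(w)$, and $\varphi(\lambda v)=\lambda\varphi(v)$ for every real $\lambda$.
- *Null-player Axiom:* if $mc_i(v)=0$, then $\varphi_i(v)=0$.

## 4 Contribution Games

An agent $i$ is *necessary* in $v$ if $v(S,P)=0$ whenever $i\notin S$.

**Definition 4.1.** The *contribution game* of agent $i$ in $v$ is

$$v^i(S,P)=\begin{cases} mc_{(i,S,P)}(v)\,/\,(|P|-1)&\text{if } i\in S,\\ 0&\text{otherwise.}\end{cases}$$

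**Lemma 4.2.** *For every game $v$ and agent $i$:*

*(a) $mc_i(v^i)=mc_i(v)$;*

*(b) agent $i$ is necessary in $v^i$, and so is every agent necessary in $v$;*

*(c) a value satisfying Symmetry gives equal payoffs to all agents necessary in $v$.*

*Proof.* (a) Apply (2) to $v^i$. All subtracted terms vanish, which leaves $(|P|-1)\,v^i(S,P)=mc_{(i,S,P)}(v)$.

(b) Agent $i$ is necessary by definition. If $j$ is necessary in $v$ and $j\notin S$, then also $j\notin S_{-i}$, so every term of (2) vanishes and $v^i(S,P)=0$.

(c) Let $\sigma$ swap two necessary agents. If $S$ contains both, then $\sigma$ fixes $(S,P)$. Otherwise $v$ vanishes at both $(S,P)$ and its image. Hence $\sigma(v)=v$, and Symmetry gives the claim. □

## 5 Uniqueness of the Value

**Theorem 5.1.** *At most one value satisfies Efficiency, Symmetry, Linearity and the Null-player Axiom.*

*Proof.* By Lemma 4.2(a) we have $mc_i(v-v^i)=0$. So, by Linearity and the Null-player Axiom, every such value satisfies

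$$\varphi_i(v)=\varphi_i(v^i)\qquad\text{for all } v \text{ and } i.\tag{3}$$

Suppose that two such values have a non-zero difference $\delta$. Among the games with $\delta(v)\neq0$, choose one with the most necessary agents.

By Efficiency, the coordinates of $\delta(v)$ sum to zero, so one is positive and another is negative. By Lemma 4.2(c), one of these two agents, say $i$, is not necessary in $v$. Then $\delta_i(v^i)=\delta_i(v)\ne0$ by (3), while $v^i$ has more necessary agents than $v$ by Lemma 4.2(b). This contradicts the choice of $v$. □

It remains to identify the value.

**Theorem 5.2.** *McQuillin's value satisfies the four axioms of Theorem 5.1, and is therefore the unique value that does.*

*Proof.* Formula (1) is linear in $v$. It is symmetric because $\sigma(P_S)=P_{\sigma(S)}$ and renaming the agents permutes the orderings. For each $\pi$, the differences in (1) telescope over the agents to $\hat v(N)=v(N,\{N,\emptyset\})$, which gives Efficiency. Finally, for $P=P_S$ the sum (2) has a single term:

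$$mc_{(i,S,P_S)}(v)=\hat v(S)-\hat v(S_{-i}).\tag{4}$$

Thus (1) is a fixed average of entries of $mc_i(v)$, and the Null-player Axiom follows. □

This completes the proof of Skibski's theorem.

## 6 A Comparison of Various Proofs

The proof in [4] defines a reduction relation on parts of partitions and builds the constant-coalition games from it. It shows that these games form a basis, finds their null-players through two lemmas with case analyses, and evaluates McQuillin's value on each of them. None of these steps is needed above.

The uniqueness proof in [6, Theorem 1] writes a game as a sum of multiples of indicator games, one for each embedded coalition $(S,P)$, and uses reverse induction on $|S|$. After the base case it derives two recursions. For an agent outside $S$, it pairs the indicator game with a second one, scaled by the weight of the transfer between them, so that the agent becomes a null-player. For the agents inside $S$, it applies Efficiency and Symmetry.

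We use these last two axioms in a similar way. Our count of necessary agents also extends their induction parameter, since the necessary agents of the indicator game of $(S,P)$ are the members of $S$. The difference is that $v^i$ is defined for every game. The decomposition therefore disappears, and the single identity (3) takes the place of the pairing and the recursions.

Removing the decomposition has a concrete benefit. Both earlier arguments need additivity to reassemble a game from its parts, whereas ours needs only (3). Following Young [8], say that $\varphi$ satisfies *Marginality* if $mc_i(v)=mc_i(w)$ implies $\varphi_i(v)=\varphi_i(w)$. This is a consequence of Linearity and the Null-player Axiom.

**Corollary 6.1.** *McQuillin's value is the unique value that satisfies Efficiency, Symmetry and Marginality for steady contributions.*

*Proof.* It satisfies Marginality by (1) and (4), and the other two axioms by Theorem 5.2. Conversely, Marginality and Lemma 4.2(a) give (3), and the rest of the proof of Theorem 5.1 uses only Efficiency and Symmetry. □

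Whether the axioms could be reduced in this way was asked in [4]. The corollary is not new: it is a case of Fujinaka's theorem [9] on weighted contributions, as presented in [6]. There the two characterizations come from two separate uniqueness theorems, while here one argument gives both.

In method, the closest work is Pintér's [7], which concerns games without externalities. He enlarges an arbitrary set of mutually symmetric agents by one. The new game is built from cumulative sums of contributions, and a lemma on symmetric sets is needed to show that it is well defined. With necessary agents, the contributions themselves serve as the new game.

Our two ingredients are also familiar from games without externalities. Béal and Navarro [10] showed that necessary agents can replace symmetric ones in many characterizations. In the same setting, $v-v^i$ is the game obtained by *nullifying* agent $i$ [11].

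## 7 Conclusions

The characterization of McQuillin's value by steady marginality follows from two facts: an agent can be made necessary without changing its contributions or losing any other necessary agent, and necessary agents are symmetric. Together with Efficiency, these give uniqueness under Shapley's and Young's axioms alike. Identity (4) then shows that the unique value is McQuillin's.
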